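\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\FF{\mathbb{F}}
\def\cH{\mathcal{H}}
\def\cR{\mathcal{R}}
\def\bA{\mathbf{A}}
\def\bB{\mathbf{B}}
\def\bC{\mathbf{C}}
\def\bD{\mathbf{D}}
\def\bQ{\mathbf{Q}}
\def\bR{\mathbf{R}}
\def\bX{\mathbf{X}}
\def\bx{\mathbf{x}}
\def\vp{\varphi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[A short proof of a forward-backward feedback formula]{A short proof of the feedback formula for indefinite forward-backward stochastic linear-quadratic control and its application to a leader's problem}
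\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short, self-contained proof of the feedback formula of Li, Hu, Shi and Zheng for linear-quadratic control of a fully coupled forward-backward stochastic system with inhomogeneous terms and indefinite weights. As in their theorem, the coefficient matrices are deterministic and bounded, a sequence of penalized Riccati equations is assumed to have positive definite solutions, and certain matrices formed from these solutions are assumed to be uniformly bounded. Two points of the statement need attention. The weight on the initial backward state must satisfy a positivity condition, which holds whenever that weight is nonnegative. With several Brownian motions the Riccati equation must be corrected, since the statement fails for the equation as printed. The proof exchanges the backward state with its adjoint variable in one linear relation, and it deduces optimality from a single penalized equation. It also gives uniqueness and makes two of the original hypotheses unnecessary.
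\end{abstract}

\maketitle

\section{Introduction}

When one vehicle steers a formation and the others react to it optimally, the first vehicle has to plan with their reactions in mind. Each reaction depends on the leader's future actions, and so it is described by a backward equation. The leader in a stochastic Stackelberg game therefore controls a forward-backward stochastic differential equation (FBSDE for short); see Yong \cite{Yong02}. Li, Hu, Shi and Zheng \cite{LHSZ} met such a linear-quadratic (LQ for short) problem in a partially observed game with several followers. Their main theorem, \cite[Theorem B.1]{LHSZ}, expresses the optimal control of a fully coupled FBSDE as a feedback of the forward and backward states. That theorem is the subject of this paper.

The theory behind it has developed in several steps. Chen, Li and Zhou \cite{CLZ98} showed that a forward stochastic LQ problem can be well posed with an indefinite control weight. Lim and Zhou \cite{LZ01} solved the definite backward problem by treating the martingale integrand as a control, penalizing the terminal condition, and inverting the resulting Riccati solutions. Sun, Wu and Xiong \cite{SWX} allowed indefinite weights in the backward problem. Hu, Ji and Xue \cite{HJX} treated the fully coupled problem with one Brownian motion. They took the forward state and the adjoint of the backward state as independent variables, and obtained a system of non-Riccati equations as a limit of penalized ones. The theorem of \cite{LHSZ} extends their result to several Brownian motions and inhomogeneous terms.

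To our knowledge, the argument of \cite{HJX}, as adapted in \cite[Appendix B]{LHSZ}, is the only existing proof. It matches the penalized Riccati equations with the non-Riccati system, and the two feedback laws with each other, through identities between block matrices. It then carries the inhomogeneous terms through the penalization and bounds the remainders uniformly. Finally it completes the square on $[0,T-\varepsilon]$ with a matrix that blows up at $T$, and lets $\varepsilon\to0$. For the main steps \cite{LHSZ} refers to Theorems 4.3, 4.4, 4.6, 4.13 and Lemma 4.12 of \cite{HJX}. We use none of these results.

Our assumptions are (A1)--(A4) of Section \ref{s2}: bounded deterministic coefficient matrices, solvable penalized Riccati equations, uniform bounds along the penalization, and a condition on the initial weight $H$ that holds if $H\ge0$. Under them, the contributions are the following.
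\begin{enumerate}
\item[{\bf (i)}] The block identities are replaced by one observation. The Riccati equation and the non-Riccati system describe the same linear relation between states and adjoint variables, solved for different unknowns. Differentiating this relation along a line turns one equation into the other (Lemma \ref{key}).
\item[{\bf (ii)}] Optimality follows from one integration by parts and one penalized Riccati solution, which is bounded on $[0,T]$ (Theorem \ref{main}). The only limit is that of an ordinary differential equation. The inhomogeneous terms never enter the penalization, and no singular matrix enters the verification.
\item[{\bf (iii)}] The optimal control is unique. The bound on $P_{2,i}$ assumed in \cite{LHSZ} follows from the other hypotheses, and the invertibility of $P_3$ assumed there can be dropped by using the Moore--Penrose inverse (Proposition \ref{pseudo}).
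\item[{\bf (iv)}] We settle two points in the statement. With one Brownian motion our Riccati equation is that of \cite{LHSZ}. With two or more, the equation printed there makes the statement false (Appendix \ref{app}), and we prove the theorem with the corrected equation. Also, a condition on $H$ is needed; ours is the weakest under which the construction of \cite{LHSZ} is defined and optimal (Remark \ref{sharp}).
\end{enumerate}

Several ingredients are borrowed. The penalization and the monotone limit come from \cite{LZ01,HJX}, and the choice of variables from \cite{HJX}. Deducing optimality from convexity and stationarity is standard; see \cite{SLY16} for forward problems and \cite[Theorem 4.1]{SWX} for backward ones. The exchange of variables is, up to signs, the principal pivot transform \cite{Ts00}, whose role as a change of coordinates for Lagrangian subspaces is discussed in \cite{PS}. The description of a deterministic Riccati equation by a linear Hamiltonian system is classical \cite{Reid}. What we add is the use of this point of view for the stochastic equations at hand, where it removes the computations.

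Section \ref{s2} states the problem and the assumptions. Section \ref{s3} collects two facts on the penalized problem, and Section \ref{s4} proves the theorem. Section \ref{s5} checks the assumptions for a leader's problem with a positive control weight, and Section \ref{s6} concludes. The Appendix contains the counterexample.

\section{Problem Formulation}\label{s2}

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with augmented natural filtration $\FF=(\mathcal F_t)$. We write $L^2_\FF$ for the progressively measurable processes with $\EE\int_0^T|v|^2dt<\infty$, and $\mathcal S^2$ for the continuous adapted processes with $\EE\sup_t|v_t|^2<\infty$. Tuples of vectors are stacked into columns. For $v=(v^1,\dots,v^d)$ we put $v\,dW=\sum_jv^jdW^j$, and for a matrix $P$ we put $\hat P=\diag(P,\dots,P)$ with $d$ blocks. The letter $K$ denotes a constant independent of $t$ and of the penalty $i$ below.

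For $x\in\RR^n$, $y\in\RR^k$, $z\in\RR^{kd}$ and $u\in\RR^l$, set
\begin{align*}
b&=A_1x+B_1^\top y+C_1^\top z+D_1u+E_1\in\RR^n,\\
\sigma&=A_2x+B_2^\top y+C_2^\top z+D_2u+E_2\in\RR^{nd},\\
f&=A_3x+B_3^\top y+C_3^\top z+D_3u+E_3\in\RR^k,\\
2\ell&=\ip{A_4x}{x}+\ip{B_4y}{y}+\ip{C_4z}{z}+\ip{D_4u}{u}.
\end{align*}
A quadruple $\theta=(X,Y,Z,u)$ with $X,Y\in\mathcal S^2$ and $Z,u\in L^2_\FF$ is \emph{admissible} if
\begin{equation}\label{state}
dX=b\,dt+\sigma\,dW,\qquad dY=-f\,dt+Z\,dW,\qquad X_0=x_0,\quad Y_T=FX_T+\xi,
\end{equation}
where the coefficients are evaluated along $\theta$. The problem is to minimize, over all admissible quadruples,
\begin{equation}\label{cost}
J(\theta)=\EE\Big[\int_0^T\ell\,dt+\tfrac12\ip{GX_T}{X_T}+\tfrac12\ip{HY_0}{Y_0}\Big].
\end{equation}
If \eqref{state} is uniquely solvable for each $u$, this is the usual minimization over controls. We shall not need that property.

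Put $\bx=(x,y)$ and $w=(u,z)$. Define matrices, with $\bQ$ and $\bR$ symmetric, by requiring that for $E_1=E_2=E_3=0$
\[
\bA\bx+\bB w=(b,-f),\qquad \bC^j\bx+\bD^jw=(\sigma^j,z^j),\qquad \ip{\bQ\bx}{\bx}+\ip{\bR w}{w}=2\ell.
\]
For an integer $i\ge1$, the penalized Riccati equation is
\begin{equation}\label{riccati}
\left\{
\begin{aligned}
&\dot\Pi+\Pi\bA+\bA^\top\Pi+\sum_j(\bC^j)^\top\Pi\bC^j+\bQ-N^\top M^{-1}N=0,\\
&M=\bR+\sum_j(\bD^j)^\top\Pi\bD^j>0,\qquad N=\bB^\top\Pi+\sum_j(\bD^j)^\top\Pi\bC^j,\\
&\Pi(T)=\begin{pmatrix}G+iF^\top F&-iF^\top\\-iF&iI\end{pmatrix}.
\end{aligned}
\right.
\end{equation}
Solutions are absolutely continuous, and the first two lines hold for almost every $t$.

To a positive definite $\Pi=\left(\begin{smallmatrix}\Pi_1&\Pi_2\\ \Pi_2^\top&\Pi_3\end{smallmatrix}\right)$ we associate
\begin{equation}\label{defP}
P=\begin{pmatrix}P_1&P_2\\P_2^\top&-P_3\end{pmatrix},\qquad
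P_1=\Pi_1-\Pi_2\Pi_3^{-1}\Pi_2^\top,\quad P_2=-\Pi_2\Pi_3^{-1},\quad P_3=\Pi_3^{-1}.
\end{equation}
Solving $-h=\Pi_2^\top x+\Pi_3y$ for $y$ shows that, for all vectors $x,y,m,h$,
\begin{equation}\label{pivot}
(m,-h)=\Pi\,(x,y)\quad\Longleftrightarrow\quad(m,y)=P\,(x,h).
\end{equation}
For any symmetric $P$, with blocks named as in \eqref{defP}, put $\Gamma=\hat P_1C_2^\top+\hat P_2C_4$ and
\begin{equation}\label{defL}
\begin{aligned}
L_1&=I-\hat P_2^\top C_2^\top+\hat P_3C_4,&\qquad L_2&=I-\hat P_2C_2+\Gamma L_1^{-1}\hat P_3C_2,\\
S_1&=\hat P_1+\Gamma L_1^{-1}\hat P_2^\top,& L_5&=D_4+D_2^\top L_2^{-1}S_1D_2,
\end{aligned}
\end{equation}
whenever the inverses exist. The names are those of \cite{LHSZ}.

Our assumptions are as follows.
\begin{enumerate}
\item[{\bf (A1)}] The matrices $A_r,B_r,C_r,D_r$, $1\le r\le4$, are bounded measurable deterministic functions of $t$, symmetric for $r=4$. The matrices $F,G,H$ are constant, and $G,H$ are symmetric. Moreover $x_0\in\RR^n$, $E_1,E_2,E_3\in L^2_\FF$ and $\xi\in L^2(\mathcal F_T)$.
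\item[{\bf (A2)}] For each $i\ge i_0$, equation \eqref{riccati} has a positive definite solution $\Pi^i$ on $[0,T]$, and the corresponding $(M^i)^{-1}$ is essentially bounded. The bound may depend on $i$.
\item[{\bf (A3)}] Let $P^i$, with blocks $P_{1,i},P_{2,i},P_{3,i}$, be associated with $\Pi^i$ by \eqref{defP}. Then $P_{1,i}\le KI$, and the matrices $L_1,L_2,L_5$ formed with $P^i$ have inverses of norm at most $K$, for all $i\ge i_0$ and almost every $t$.
\item[{\bf (A4)}] $I+P_3(0)^{1/2}HP_3(0)^{1/2}>0$, where $P_3=\lim_iP_{3,i}$.
\end{enumerate}
The limit in (A4) exists by Lemma \ref{limit}, which uses only (A1)--(A3).

\begin{remark}\label{compare}
In \cite{LHSZ} one has $k=Nn$, with $N$ the number of followers, and $d=l_2$. There $C_2$ and $C_4$ are block diagonal, so that $L_1=\diag(L_1^j)$ and $L_2=\diag(L_2^j)$. Hypothesis (i) of \cite[Theorem B.1]{LHSZ} gives (A1). Its hypotheses (ii)--(iv), with the Riccati equation read as \eqref{riccati}, give (A2) and (A3); they also bound $P_{2,i}$, which we do not assume. Its hypothesis (v) is $P_3>0$ on $[0,T)$. That theorem displays no condition on $H$, but refers to \cite{HJX} for conditions on the data. Those include $H\ge0$ (Assumption 2.4 of the arXiv version), which implies (A4).
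\end{remark}

We use without proof that a linear forward or backward stochastic differential equation, with bounded coefficients and square-integrable data, has a unique solution in $\mathcal S^2$ or $\mathcal S^2\times L^2_\FF$, respectively \cite{PP90,YZ99}. Every stochastic integral in the product formulas below has as integrand a product of a process in $\mathcal S^2$ and a process in $L^2_\FF$. It therefore has mean zero, by the Burkholder--Davis--Gundy inequality.

\section{The Penalized Problem}\label{s3}

In this section and the next, (A1)--(A3) are in force. For a quadruple $\theta$ write $\bX=(X,Y)$ and $w=(u,Z)$. Call $\theta$ \emph{homogeneous} on $[t,T]$ if $\bX_t$ is deterministic, $w\in L^2_\FF$ and
\[
d\bX=(\bA\bX+\bB w)\,dr+\sum_j(\bC^j\bX+\bD^jw)\,dW^j.
\]
Call it a \emph{variation} if also $Y_T=FX_T$. The difference of two admissible quadruples is a variation on $[0,T]$ with $X_0=0$. Define
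\[
[\theta,\theta']_t=\EE\Big[\int_t^T\big(\ip{\bQ\bX}{\bX'}+\ip{\bR w}{w'}\big)dr+\ip{GX_T}{X'_T}\Big],
\]
so that $2J(\theta)=[\theta,\theta]_0+\ip{HY_0}{Y_0}$.

Let $\Theta^i=-(M^i)^{-1}N^i$, which is bounded for each $i$. For homogeneous $\theta$, It\^o's formula for $\ip{\Pi^i\bX}{\bX}$ and \eqref{riccati} give the usual completion of squares:
\begin{equation}\label{square}
[\theta,\theta]_t+i\,\EE|Y_T-FX_T|^2=\ip{\Pi^i(t)\bX_t}{\bX_t}+\EE\int_t^T\ip{M^i(w-\Theta^i\bX)}{w-\Theta^i\bX}\,dr.
\end{equation}

\begin{lemma}\label{convex}
Every variation $\theta$ on $[t,T]$ satisfies $[\theta,\theta]_t\ge\ip{\Pi^i(t)\bX_t}{\bX_t}$ for all $i\ge i_0$. If $\bX_t=0$ and $[\theta,\theta]_t=0$, then $\theta=0$.
\end{lemma}

\begin{proof}
The penalty in \eqref{square} vanishes, which gives the inequality. In the second case \eqref{square} forces $w=\Theta^i\bX$. Then $\bX$ solves a linear homogeneous equation with initial value zero, so $\bX=0$ and $w=0$.
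\end{proof}

\begin{lemma}\label{bound}
The matrices $P^i(t)$ are bounded uniformly in $i$ and $t$.
\end{lemma}

\begin{proof}
Start from any $\bX_t$ and use the feedback $w=\Theta^i\bX$. Comparing \eqref{square} for $i$ and for $i_0$ gives $\Pi^i(t)\ge\Pi^{i_0}(t)$. By continuity, $\Pi^{i_0}\ge cI$ on $[0,T]$ for some $c>0$. Hence $0<P_{3,i}\le c^{-1}I$. For $\bx=(x,P_{2,i}^\top x)$, relation \eqref{pivot} with $h=0$ gives
\[
\ip{P_{1,i}x}{x}=\ip{\Pi^i\bx}{\bx}\ge c\big(|x|^2+|P_{2,i}^\top x|^2\big).
\]
Since $P_{1,i}\le KI$, both $P_{1,i}$ and $P_{2,i}$ are bounded.
\end{proof}

\section{The Forward-Backward Problem}\label{s4}

\subsection{The decoupling equation}

For $m\in\RR^n$, $\nu\in\RR^{nd}$ and $h\in\RR^k$, introduce the Hamiltonian
\[
\cH=\ip{m}{b}+\ip{\nu}{\sigma}+\ip{h}{f}+\ell,
\]
and group its arguments as $\chi=(x,h)$, $\pi=(m,y)$ and $\zeta^j=(\nu^j,z^j)$. Subscripts on $\cH$ denote gradients, so
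\[
\cH_\chi=(\cH_x,f),\qquad \cH_\pi=(b,\cH_y),\qquad \cH_{\zeta^j}=(\sigma^j,\cH_{z^j}).
\]
Given a symmetric matrix $P$ and vectors $\chi$, $\vp=(\vp_1,\vp_2)$, $V^j=(V_1^j,V_2^j)$, consider the linear system
\begin{equation}\label{alg}
\pi=P\chi+\vp,\qquad \zeta^j=P\cH_{\zeta^j}+V^j\quad(1\le j\le d),\qquad \cH_u=0
\end{equation}
for the unknowns $(\pi,\zeta,u)$.

The matrices $L_1,L_2,L_5$ are the successive pivots in Gaussian elimination for \eqref{alg}. Indeed, the first equation determines $m$ and $y$, and hence
\[
\alpha=A_2x+B_2^\top y+E_2,\qquad\beta=C_1m+C_3h.
\]
We have $\sigma=\alpha+C_2^\top z+D_2u$ and $\cH_z=\beta+C_2\nu+C_4z$. With $\rho_1=\hat P_1\alpha+\hat P_2\beta+V_1$ and $\rho_2=\hat P_2^\top\alpha-\hat P_3\beta+V_2$, the remaining equations are
\begin{align*}
L_1z&=-\hat P_3C_2\nu+\hat P_2^\top D_2u+\rho_2,\\
(I-\hat P_2C_2)\nu&=\Gamma z+\hat P_1D_2u+\rho_1,\\
D_4u&=-D_1^\top m-D_2^\top\nu-D_3^\top h.
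\end{align*}
Eliminating $z$ gives $L_2\nu=S_1D_2u+\rho_1+\Gamma L_1^{-1}\rho_2$, and we then eliminate $\nu$. So if $L_1,L_2,L_5$ are invertible, \eqref{alg} has exactly one solution, and
\begin{equation}\label{defu}
u=-L_5^{-1}\big[D_1^\top m+D_3^\top h+D_2^\top L_2^{-1}(\rho_1+\Gamma L_1^{-1}\rho_2)\big]=:L_6x+L_7h+S_3.
\end{equation}
Here $L_6,L_7$ are the coefficients of $x,h$, and $S_3$ collects the terms in $\vp,V,E_2$. These are the $L_6,L_7,S_3$ of \cite{LHSZ}. At this solution, write
\begin{equation}\label{defR}
\cH_\chi+P\cH_\pi=\cR(t,P)\chi+g(t,P,\vp,V),
\end{equation}
where $g$ is linear in $(\vp,V,E_1,E_2,E_3)$. The entries of $\cR$, and the coefficients of $g$ and of the solution of \eqref{alg}, are polynomials in the entries of $P$, of the coefficient matrices, and of $L_1^{-1},L_2^{-1},L_5^{-1}$. We never need to expand them.

The next lemma is the main step. Written in blocks, its equation is the non-Riccati system of \cite{HJX,LHSZ}.

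\begin{lemma}\label{key}
For each $i\ge i_0$,
\[
\dot P^i+\cR(t,P^i)=0\quad\text{a.e.},\qquad P^i(T)=\begin{pmatrix}G&F^\top\\F&-I/i\end{pmatrix}.
\]
\end{lemma}

\begin{proof}
The terminal value is read off from \eqref{defP}. Drop the index $i$, and take $E_1=E_2=E_3=0$, which does not change $\cR$. Fix a time $t$ at which \eqref{riccati} holds and $L_1,L_2,L_5$ are invertible. Fix any $\chi=(x,h)$ and put $\pi=(m,y)=P(t)\chi$. By \eqref{pivot}, the vector $p=(m,-h)$ equals $\Pi\bx$. Define $u,z,\nu,\kappa$ by
\[
w=(u,z)=\Theta\bx,\qquad q^j=(\nu^j,-\kappa^j)=\Pi(\bC^j\bx+\bD^jw)=\Pi\,(\sigma^j,z^j).
\]
The identity $Mw+N\bx=0$, and equation \eqref{riccati} applied to $\bx$, read
\begin{align*}
0&=\bR w+\bB^\top p+\sum_j(\bD^j)^\top q^j,\\
-\dot\Pi\bx-\Pi(\bA\bx+\bB w)&=\bQ\bx+\bA^\top p+\sum_j(\bC^j)^\top q^j.
\end{align*}
The right sides are the gradients in $w$ and in $\bx$, with $p$ and $q^j$ held fixed, of
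\[
\ip{p}{\bA\bx+\bB w}+\sum_j\ip{q^j}{\bC^j\bx+\bD^jw}+\ell=\cH-\ip{\kappa}{z}.
\]
Therefore
\begin{equation}\label{three}
\cH_u=0,\qquad \kappa=\cH_z,\qquad \dot\Pi\bx+\Pi\,(b,-f)=-(\cH_x,\cH_y).
\end{equation}
By \eqref{pivot}, the relation $(\nu^j,-\cH_{z^j})=\Pi\,(\sigma^j,z^j)$ says that $\zeta^j=P\cH_{\zeta^j}$. So $(\pi,\zeta,u)$ is the solution of \eqref{alg} with $\vp=0$ and $V=0$.

Now move along a line. Keeping the vectors $b$ and $f$ fixed, set
\[
(x_r,y_r)=(x,y)+(r-t)(b,-f),\qquad (m_r,-h_r)=\Pi(r)\,(x_r,y_r).
\]
At $r=t$ we have $\dot x=b$ and $\dot y=-f$, while \eqref{three} gives $\dot m=-\cH_x$ and $\dot h=\cH_y$. In other words, $\dot\chi=\cH_\pi$ and $\dot\pi=-\cH_\chi$. By \eqref{pivot}, $\pi_r=P(r)\chi_r$ for all $r$. Differentiating at $r=t$ gives $-\cH_\chi=\dot P\chi+P\cH_\pi$, that is, $(\dot P+\cR(t,P))\chi=0$. The vector $\chi$ was arbitrary.
\end{proof}

\begin{lemma}\label{limit}
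The sequence $P^i$ converges uniformly on $[0,T]$ to a symmetric function $P$ with $P_3\ge0$. The matrices $L_1,L_2,L_5$ formed with $P$ have essentially bounded inverses, and
\begin{equation}\label{ode}
\dot P+\cR(t,P)=0\quad\text{a.e.},\qquad P(T)=\begin{pmatrix}G&F^\top\\F&0\end{pmatrix}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal K_t$ be the set of symmetric $P$ for which $P,L_1^{-1},L_2^{-1},L_5^{-1}$ have norm at most $K$ at time $t$. By (A3) and Lemma \ref{bound}, for $K$ large we have $P^i(t)\in\mathcal K_t$ for all $i$ and almost every $t$. The set is closed, because a limit of matrices with uniformly bounded inverses is invertible with the same bound.

Apply $L^{-1}-\tilde L^{-1}=L^{-1}(\tilde L-L)\tilde L^{-1}$ to $L_1,L_2,L_5$ in this order. It shows that the three inverses, and hence $\cR(t,\cdot)$, are Lipschitz on $\mathcal K_t$, with a constant $K'$ independent of $t$. Lemma \ref{key} and Gronwall's inequality give
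\[
\sup_t|P^i(t)-P^{i'}(t)|\le e^{K'T}|P^i(T)-P^{i'}(T)|\longrightarrow0\qquad(i,i'\to\infty).
\]
The limit lies in $\mathcal K_t$ for almost every $t$, and we may pass to the limit in the integrated equation.
\end{proof}

\subsection{The optimal control}

From now on $P$ is this limit, and $L_6,L_7,S_3$ are formed with it. Let $(\vp,V)$ solve the linear backward equation
\begin{equation}\label{bsde}
d\vp=-g(t,P,\vp,V)\,dt+V\,dW,\qquad \vp_T=(0,\xi).
\end{equation}
Given $t<T$ and a deterministic $\chi_t$, let $\chi=(X,h)$ solve the linear forward equation
\begin{equation}\label{sde}
d\chi=\cH_\pi\,dr+\sum_j\cH_{\zeta^j}\,dW^j\qquad\text{on }[t,T],
\end{equation}
where $\pi=(m,Y)$, $\zeta^j=(\nu^j,Z^j)$ and $u$ are given by \eqref{alg}. Both equations have bounded coefficients, by Lemma \ref{limit}. Hence $\chi,\pi\in\mathcal S^2$ and $\zeta,u\in L^2_\FF$. We call this the \emph{trajectory from} $(t,\chi_t)$. Differentiating $\pi=P\chi+\vp$ and using \eqref{alg}, \eqref{defR} and \eqref{ode}, we obtain
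\begin{equation}\label{ham}
d\pi=-\cH_\chi\,dr+\sum_j\zeta^j\,dW^j,\qquad m_T=GX_T+F^\top h_T,\qquad Y_T=FX_T+\xi.
\end{equation}
In particular, $\theta=(X,Y,Z,u)$ satisfies the two equations and the terminal condition in \eqref{state}.

\begin{lemma}\label{dual}
For a trajectory from $(t,\chi_t)$ and any variation $\theta'$ on $[t,T]$,
\[
[\theta,\theta']_t=\EE\big[\ip{m_t}{X'_t}-\ip{h_t}{Y'_t}\big].
\]
\end{lemma}

\begin{proof}
Let $b',\sigma',f'$ be the linear parts of $b,\sigma,f$ evaluated at $\theta'$. By \eqref{sde} and \eqref{ham}, the drift of $\ip{m}{X'}-\ip{h}{Y'}$ is
\[
\ip{m}{b'}+\ip{\nu}{\sigma'}+\ip{h}{f'}-\big(\ip{\cH_x}{X'}+\ip{\cH_y}{Y'}+\ip{\cH_z}{Z'}\big).
\]
Since $\cH_u=0$, the bracket is the derivative of $\cH$ in the direction $\theta'$. By the definition of $\cH$, the drift therefore equals $-\ip{\bQ\bX}{\bX'}-\ip{\bR w}{w'}$. The terminal value of the process is $\ip{GX_T+F^\top h_T}{X'_T}-\ip{h_T}{FX'_T}=\ip{GX_T}{X'_T}$. Integrate and take expectations.
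\end{proof}

Under (A4), the matrix $I+HP_3(0)$ is invertible, since it has the same determinant as $I+P_3(0)^{1/2}HP_3(0)^{1/2}$. We can now state the result.

\begin{theorem}\label{main}
Assume {\rm(A1)--(A4)}. Let $\bar\theta=(\bar X,\bar Y,\bar Z,\bar u)$ and $h$ belong to the trajectory that starts at time $0$ from
\begin{equation}\label{h0}
\bar X_0=x_0,\qquad h_0=(I+HP_3(0))^{-1}H\big(P_2(0)^\top x_0+\vp_2(0)\big).
\end{equation}
Then $\bar\theta$ is the unique minimizer of \eqref{cost} subject to \eqref{state}, and $\bar u=L_6\bar X+L_7h+S_3$. If $P_3>0$ on $[0,T)$, then
\begin{equation}\label{feedback}
\bar u=\big(L_6+L_7P_3^{-1}P_2^\top\big)\bar X-L_7P_3^{-1}\bar Y+L_7P_3^{-1}\vp_2+S_3.
\end{equation}
\end{theorem}

\begin{proof}
The quadruple $\bar\theta$ is admissible by construction. The first equation of \eqref{alg} gives
\begin{equation}\label{Yh}
P_3h=P_2^\top\bar X-\bar Y+\vp_2,
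\end{equation}
so \eqref{h0} means that $h_0=H\bar Y_0$. Any admissible quadruple has the form $\bar\theta+\theta'$, where $\theta'$ is a variation with $X'_0=0$. By Lemma \ref{dual}, the cross term $[\bar\theta,\theta']_0+\ip{H\bar Y_0}{Y'_0}$ vanishes. Lemma \ref{convex} then gives, for every $i\ge i_0$,
\begin{equation}\label{gap}
2J(\bar\theta+\theta')-2J(\bar\theta)=[\theta',\theta']_0+\ip{HY'_0}{Y'_0}\ge\ip{(P_{3,i}(0)^{-1}+H)Y'_0}{Y'_0}.
\end{equation}
By (A4) and continuity, $I+P_{3,i}(0)^{1/2}HP_{3,i}(0)^{1/2}>0$ for some $i$. For this $i$ we have $P_{3,i}(0)^{-1}+H>0$, so $\bar\theta$ is optimal. If the left side of \eqref{gap} is zero, then $Y'_0=0$ and $[\theta',\theta']_0=0$, whence $\theta'=0$ by Lemma \ref{convex}. The formulas for $\bar u$ follow from \eqref{defu} and \eqref{Yh}.
\end{proof}

Formula \eqref{feedback} is the conclusion of \cite[Theorem B.1]{LHSZ}, so the proof of that theorem, read as in Remark \ref{compare}, is complete.

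\subsection{Two complements}

Both complements use the following observation. Replacing $E_1,E_2,E_3,\xi$ by zero leaves $P,L_6,L_7$ unchanged and makes $\vp,V,S_3$ vanish. The trajectory from $(t,(0,v))$ is then a variation $\theta^{t,v}$. By \eqref{alg} and Lemma \ref{dual}, it satisfies
\begin{equation}\label{test}
\bX_t=(0,-P_3(t)v),\qquad [\theta^{t,v},\theta^{t,v}]_t=\ip{P_3(t)v}{v}.
\end{equation}

\begin{proposition}\label{pseudo}
Assume {\rm(A1)--(A4)}. Then \eqref{feedback} holds without any invertibility assumption on $P_3$, once $P_3^{-1}$ is replaced by the Moore--Penrose inverse $P_3^\dagger$.
\end{proposition}

\begin{proof}
Let $t<T$ be a Lebesgue point of $L_7$, and let $v\in\ker P_3(t)$. By \eqref{test} and Lemma \ref{convex}, $\theta^{t,v}=0$. Along this trajectory $u=L_6X+L_7h$, so $L_7(r)\,\EE h_r=0$ for almost every $r\in[t,T]$. Average over $[t,t+\varepsilon]$ and let $\varepsilon\to0$. Since $L_7$ is bounded and $\EE h_r\to v$, we get $L_7(t)v=0$. Thus $L_7=L_7P_3^\dagger P_3$ almost everywhere, and \eqref{Yh} gives the claim.
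\end{proof}

\begin{remark}\label{sharp}
Assumption (A4) cannot be weakened in Theorem \ref{main}. Put $U=P_3(0)^{1/2}$. If $I+UHU$ is singular, then the initial value \eqref{h0}, which is also the one used in \cite{LHSZ}, is undefined. Suppose instead that $I+UHU$ has a negative eigenvalue. The eigenvector lies in the range of $U$, so it equals $Uv$ for some $v$. By \eqref{test},
\[
2J(\theta^{0,v})=\ip{(I+UHU)Uv}{Uv}<0.
\]
Adding large multiples of $\theta^{0,v}$ to an admissible quadruple shows that $\inf J=-\infty$.
\end{remark}

\section{Application to a Leader's Problem}\label{s5}

After filtering, the leader's problem in \cite[Section 4]{LHSZ} takes the form
\begin{equation}\label{leader}
\left\{
\begin{aligned}
dX&=(A_1X+B_1^\top Y+D_1u+E_1)\,dt+E_2\,dW,&X_0&=x_0,\\
dY&=-(B_3^\top Y+D_3u+E_3)\,dt+Z\,dW,&Y_T&=\xi,
\end{aligned}
\right.
\end{equation}
with $B_4=0$, $C_4=0$ and $H=0$. The vector $Y$ has one block for each follower. We take \eqref{leader} as given and make no claim about the reduction that leads to it. For a positive control weight, the hypotheses can be checked directly.

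\begin{corollary}
For \eqref{leader}, assume {\rm(A1)}, $B_4=0$, $C_4=0$, $H=0$, $A_4\ge0$, $G>0$, and $D_4\ge\varepsilon I$ for some $\varepsilon>0$. Then {\rm(A2)--(A4)} hold, and the unique optimal control is
\[
\bar u=-D_4^{-1}\Big[D_1^\top(P_1\bar X+\vp_1)+(D_1^\top P_2+D_3^\top)P_3^\dagger(P_2^\top\bar X-\bar Y+\vp_2)\Big].
\]
\end{corollary}

\begin{proof}
Here $\bC^j=0$, $\bD^jw=(0,z^j)$ and $M=\diag(D_4,\hat\Pi_3)$, and $\bB w=\bB_0u$ does not involve $z$. So \eqref{riccati} is the Riccati equation of the deterministic regulator $\dot\bx=\bA\bx+\bB_0u$, with running cost $\ip{A_4x}{x}+\ip{D_4u}{u}$ and terminal cost $\ip{Gx}{x}+i|y|^2$. Since these weights are nonnegative and $D_4\ge\varepsilon I$, that equation has a solution $\Pi^i$ on $[0,T]$, and $\ip{\Pi^i(t)\bx}{\bx}$ is the attained minimum cost from $(t,\bx)$ \cite[Chapter 6]{YZ99}. Zero cost forces $u=0$ and $\bx_T=0$, hence $\bx=0$. Thus $\Pi^i>0$, and (A2) follows.

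From the state $(x,0)$, the control $u=0$ keeps $y=0$ and costs at most $K|x|^2$. Hence $P_{1,i}\le\Pi^i_1\le KI$. Since $L_1=I$, $L_2=I$ and $L_5=D_4$, we have (A3), and (A4) is trivial. Apply \eqref{defu}, Theorem \ref{main} and Proposition \ref{pseudo}.
\end{proof}

\begin{remark}
The generalized inverse is needed here. Suppose that $B_3$ is block diagonal and that two followers have the same blocks in $B_3$ and in $D_3$. In any variation, the difference of their components of $Y$ solves a linear backward equation with zero data, so it vanishes. By \eqref{test}, $P_3(t)$ is then singular for every $t<T$.

The positivity of $D_4$ is also needed in order to apply the theorem to \eqref{leader}, because $D_4$ is a diagonal block of $M$. In particular, neither Theorem \ref{main} nor \cite[Theorem B.1]{LHSZ} covers \eqref{leader} with the negative definite weight that \cite{LHSZ} assigns to the leader.
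\end{remark}

\section{Conclusion}\label{s6}

Under (A1)--(A4), the feedback formula rests on three facts. The exchange \eqref{pivot} turns each penalized Riccati solution into a solution of the decoupling equation. These solutions converge, by Gronwall's inequality. The limit produces a stationary point of the cost, which is a minimum because a single penalized equation already gives convexity. As in \cite{HJX,LHSZ}, solvability of the penalized equations and the uniform bounds remain assumptions in the general indefinite case.

\appendix

\section{The Riccati Equation with Several Brownian Motions}\label{app}

In \cite[Appendix B]{LHSZ}, the Riccati equation is obtained by completing one square for each pair $(u,Z^j)$, with drift coefficients $D_1/d$, $D_3/d$ and weight $D_4$ for each copy of $u$. Its quadratic term is accordingly a sum over $j$. For $d=1$ this is \eqref{riccati}. For $d\ge2$ it treats the $d$ copies of $u$ as independent controls, and the following example shows that the theorem then fails.

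Take $n=k=l=1$, $d\ge2$, and
\[
dX=u\,dt,\quad dY=-u\,dt+Z\,dW,\quad X_0=1,\quad Y_T=0,\qquad 2J=\EE\Big[\int_0^Tu^2dt+X_T^2\Big].
\]
With $a=\EE\int_0^Tu\,dt$, Jensen's inequality gives $2J\ge a^2/T+(1+a)^2$, with equality only for a deterministic constant $u$. Hence the unique optimum is
\begin{equation}\label{true}
\bar u\equiv-\frac1{1+T},\qquad \bar Y_t=(T-t)\,\bar u.
\end{equation}

Let $e=(1,-1)$. Both Riccati equations have the form $\dot\Pi=\lambda\Pi ee^\top\Pi$, with $\lambda=1$ for \eqref{riccati} and $\lambda=1/d$ for the printed equation. Put $\tau=\lambda(T-t)$. Then $(\Pi^i)^{-1}=\diag(1,1/i)+\tau ee^\top$, and \eqref{pivot} gives
\[
P_{1,i}=\frac1{1+\tau},\qquad P_{2,i}=-\frac{\tau}{1+\tau},\qquad P_{3,i}=\frac1i+\frac{\tau}{1+\tau}.
\]
Also $L_1=L_2=I$, $L_5=1$ and $H=0$, and the matrix inverted in each square of the printed equation is $\diag(1,\Pi_3^i)>0$. So all the hypotheses of \cite[Theorem B.1]{LHSZ} hold for the printed equation. Moreover $\vp=0$, $S_3=0$ and $L_6=L_7=-1/(1+\tau)$. The feedback formula therefore reads
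\[
\bar u=\frac{\bar Y}{\lambda(T-t)},
\]
which agrees with \eqref{true} only when $\lambda=1$.

\end{document}
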